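# The Price of Prover Privacy in Proofs of Proximity for Distribution Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many samples differential privacy costs the honest prover in proofs of proximity for distribution properties. Consider a proof system for any promise problem over a domain of size $k$, in which the verifier takes $n$ samples and the prover takes $m$. For $\varepsilon\le1$, we compile it into a non-interactive (computationally inefficient) system with an $O(n)$-sample verifier and an $\varepsilon$-private prover taking $O(nm\log k/\varepsilon)$ samples. Our main result is that this overhead is optimal up to polylogarithmic factors, for an explicit promise problem and all $\operatorname{polylog}k\lesssim n\lesssim\sqrt k$.

The gap also appears for natural problems, at constant $\varepsilon$. That a flat distribution has small support can be tested privately with $O(\sqrt k)$ samples, and proved non-privately with $m=O(k/n)$. We show that proving it privately to a verifier with $o(\sqrt k)$ samples requires $m=\Omega(k/\log^5k)$.

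The lower bounds allow secret coins and unlimited communication. They hold under pure privacy for any number of rounds, and under $(\varepsilon,\delta)$-privacy for $r\le k^{10}$ rounds and $\delta$ at most a small constant times $\varepsilon/(kr^2)$. The key step shows that a cheater can run a private prover on a dataset drawn with *negative* probabilities.

## 1 Introduction

In a proof of proximity for a distribution property [CG18], a verifier, Arthur, has too few samples to test an unknown distribution $\mathbf p$ over $k$ elements. He is helped by an untrusted prover, Merlin, who has many more. Merlin's samples may be sensitive, and Canonne, Gentle, Polgar, and Singh [CGPS26] proposed asking that his messages be differentially private (DP). They achieve this by having Merlin privately learn all of $\mathbf p$, which takes on the order of $k/\varepsilon$ samples or more. They ask whether he can get by with less.

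There is reason for optimism. Any tester can be made $\varepsilon$-DP with $O(1/\varepsilon)$ times more samples [ADR18], and so can any public-coin verifier [DDTZ26]. Moreover, several problems have *doubly sublinear* proofs, in which Arthur cannot test and Merlin cannot learn [GR25; GHR25]. One might expect Merlin's privacy to cost a factor $O(1/\varepsilon)$ as well.

We show that in the worst case the price is $\tilde\Theta(n/\varepsilon)$, where $n\lesssim\sqrt k$ is the size of *Arthur's* sample.

### 1.1 The setting

An *$(n,m)$-proof system* for a promise problem is an interactive proof in which Arthur takes $n$ samples and the honest Merlin takes $m$. Soundness must hold against a Merlin who knows $\mathbf p$ exactly. The system is *$(\varepsilon,\delta)$-Merlin-private* if the transcript is $(\varepsilon,\delta)$-DP with respect to the honest Merlin's sample. Running time is not restricted.

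Our lower bounds cover $r$-round systems with **admissible** parameters. This means $0<\varepsilon\le1$ and

$$\text{either}\quad\delta=0\ \text{ (with $r$ arbitrary)},\qquad\text{or}\quad r\le k^{10}\ \text{ and }\ \delta\le10^{-11}\frac{\varepsilon}{kr^2}.\tag{1}$$

They place no limit on message length or on Arthur's use of secret coins, and they do not require Arthur to be private.

### 1.2 Our main results and contributions

Our first result is that whatever can be proved can be proved privately, at a cost only logarithmic in the domain size.

**Theorem 1.1** (Informal; see Theorem 3.1)**.** *For $\varepsilon\le1$, every $(n,m)$-proof system yields a non-interactive $\varepsilon$-Merlin-private system in which Arthur takes $O(n)$ samples and Merlin takes $O(nm\log k/\varepsilon)$.*

The proof is short, and the product $nm$ looks wasteful. Our main result is that it is necessary.

**Theorem 1.2** (Informal; see Theorem 5.1)**.** *There is an explicit promise problem over $3k$ elements that has an $(n,\tilde O(k/n))$-proof system whenever $\operatorname{polylog}k\le n\le k$. In every Merlin-private system for it with admissible parameters, either Arthur takes more than $\sqrt k/10$ samples or Merlin takes more than $k/\varepsilon$.*

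At constant $\varepsilon$, the obstruction is widespread. The usual way to prove a testing lower bound for a label-invariant problem is to match moments [RRSS09; Val11]. Such lower bounds survive the help of a private prover, unless he has nearly enough data to learn.

**Theorem 1.3** (Informal; see Theorem 5.2)**.** *Suppose a promise problem separates two fixed probability profiles whose first $\ell$ moments agree, and the no-profile takes more than $\ell$ values. Then every Merlin-private $(n,m)$-proof system for it with admissible parameters has $n=\Omega(k^{\ell/(\ell+1)})$ or $m=\Omega(k/\log^5k)$.*

Without privacy this is false for every $\ell$ (Corollary 5.3). The table lists Merlin's sample complexity. In it, $n$ is at least polylogarithmic, $c>0$ is a small constant, and the last column assumes admissible parameters.

| Problem | Arthur's samples | Non-private Merlin | Private Merlin |
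|---|---|---|---|
| Flat, with support $\le k/2$ vs. $\ge2k/3$ | $n\le c\sqrt k$ | $O(k/n)$ | $\Omega(k/\log^5k)$ |
| A gap problem on $(\ell+1)$-wise collisions | $n\le ck^{\ell/(\ell+1)}$ | $O(k/n^{1/\ell})$ | $\Omega(k/\log^5k)$ |
| The problem of Theorem 1.2 | $n\le\sqrt k/10$ | $O(k\log^5k/n)$ | $>k/\varepsilon$ |

At $n=c\sqrt k$, the first row is a nearly quadratic separation between private and non-private proving, already for $\varepsilon=1$.

### 1.3 Comparison with [CGPS26]

The Merlin-private protocols of [CGPS26, Section 1.4.1] all pass through private learning, and their Section 1.6 asks whether this cost can be avoided. Theorems 1.1 and 1.2 locate the threshold. A problem with an $(n,m)$-proof system can always be proved privately with $o(k/\varepsilon)$ samples when $nm=o(k/\log k)$. This can fail when $nm=O(k\log^5k)$.

That work also suggests a notion of privacy for a Merlin who knows $\mathbf p$ exactly, based on neighboring distributions. Our main lower bound applies there too (Remark 5.4).

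### 1.4 Technical overview

**The compiler.** Each of the $k^m$ possible datasets defines a strategy for Merlin. He can estimate how convincing each strategy is by playing Arthur's role himself, using batches of $n$ samples. He then picks a convincing dataset with the exponential mechanism and publishes it.

**Why a lower bound is delicate.** Suppose $\mathbf p$ is uniform on half the domain, and the only no-instance is the uniform distribution. Arthur can secretly choose between sending his sample and sending uniform noise, as in proofs of farness [GHR25; CPSTY25]. With $O(k/n)$ samples, Merlin can tell which he received from a noisy count of coincidences. So a private Merlin with few samples can be convincing, and it will not suffice to argue that his messages carry little information.

Nor can a cheater simply fabricate a dataset and run the honest code on it. That attack makes no use of privacy, and our problems have sound non-private proofs.

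**Negative probabilities.** It is instructive to see how fabrication fails. Let the yes-instance be uniform on half the domain, and the no-instance uniform on three quarters. In the yes case, a typical element is in Merlin's sample with probability about $\mu=m/k$. An element seen by Arthur is there with probability about $2\mu$. To reproduce both numbers, the cheater must include each element of his support with probability $2\mu$, and each element outside it with probability $-2\mu$.

We let him do so. The probability that Merlin gives a certain sequence of replies is a function $f(y)$ of the indicator vector $y\in\{0,1\}^k$ of his dataset. Including each $x$ independently with probability $w_x$ replaces this by the multilinear extension $f(w)$, which makes sense for negative $w_x$ too. The linear constraints that define an interactive strategy continue to hold. Only nonnegativity is in question.

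**Privacy restores positivity.** The signed mixture defining $f(w)$ has total mass $e^{\Theta(m)}$, so there is massive cancellation. Privacy says that flipping one coordinate changes $f$ by at most a constant factor. Our key lemma (Lemma 4.3) deduces that the negative part of $f(w)$ is negligible for random $w$.

To prove it, we replace the Bernoulli coordinates by the $w_x$ one at a time. Each replacement keeps the mean and shrinks the variance from about $\mu$ to about $\mu^2$, so it should decrease a sufficiently regular convex potential. The natural potential $|f|$ is not regular near the zeros of $f$. We use a weighted $\ell_{O(\log k)}$ norm of *all* the mixed derivatives of $f$. This norm is regular everywhere by construction, and privacy makes it almost equal to $|f|$ on the Boolean cube.

### 1.5 Further prior work

Provers with sample access were studied by Herman and Rothblum [HR23]. The closest lower bounds are in their later work [HR25], which shows that for several natural properties every nontrivial proof needs a prover with linearly many samples. Those bounds apply to all honest provers, so they cannot separate private from non-private ones. Our non-private protocols are simple collision tests, in the spirit of [GR25; GHR25]. Du, Dwork, Tankala, and Zhang [DDTZ26] study privacy for Arthur, and [CPSTY25] study zero knowledge for a Merlin who knows the distribution.

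The compiler adapts the generic private learner of [KLNRS11] and the synthetic-data mechanism of [BLR13]. Proving a one-coordinate inequality and applying it coordinate by coordinate is the scheme familiar from hypercontractivity and invariance principles [MOO10]. To handle $\delta>0$ we use the dimension-by-dimension repair from monotonicity and Lipschitz testing [GGLRS00; JR13], together with an observation of Crandall and Tartar [CT80].

### 1.6 Discussion and future directions

We leave three questions open.

- Theorems 1.1 and 1.2 differ by a factor $O(\log^6k)$. What is the exact overhead?
- Theorem 1.3 does not strengthen as $\varepsilon\to0$. For entropy estimation with $\sqrt k\ll n\ll k$, must Merlin take nearly $k/\varepsilon$ samples when both parties are private?
- Our compiler takes exponential time. Which proof systems can be made Merlin-private efficiently?

### 1.7 AI methodology

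This paper, including its proofs, was produced by an AI system.

## 2 Preliminaries

Two datasets of the same size are *neighbors* if they differ in one position. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP [DMNS06] if $\Pr[\mathcal M(\sigma')\in E]\le e^\varepsilon\Pr[\mathcal M(\sigma)\in E]+\delta$ for all neighbors $\sigma,\sigma'$ and all events $E$. We omit $\delta$ when it is $0$.

### 2.1 Defining the model

An $r$-round transcript is a sequence $(a_1,b_1,\dots,a_r,b_r)$, where Arthur sends the $a_i$ and Merlin sends the $b_i$. Messages come from arbitrary finite sets.

**Definition 2.1.** An *$(n,m)$-proof system* for $(\mathcal P_{\rm yes},\mathcal P_{\rm no})$ consists of an Arthur and an honest Merlin, who receive $n$ and $m$ independent samples from $\mathbf p$ respectively, such that:

- (Completeness) if $\mathbf p\in\mathcal P_{\rm yes}$, Arthur accepts the honest Merlin with probability at least $2/3$;
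- (Soundness) if $\mathbf p\in\mathcal P_{\rm no}$, Arthur accepts every Merlin strategy with probability at most $1/3$.

It is *$(\varepsilon,\delta)$-Merlin-private* if, for every fixed value of Arthur's sample, the transcript is $(\varepsilon,\delta)$-DP as a function of the honest Merlin's sample.

This asks for privacy only against an Arthur who follows the protocol, which makes our lower bounds stronger. Our compiler is non-interactive, and so is private against any Arthur.

### 2.2 Useful notions and notation

We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. A function $f$ on $\{0,1\}^I$ is identified with its multilinear extension to $\mathbb R^I$, and $\partial_Tf$ denotes its mixed derivative in the coordinates $T\subseteq I$. If two random vectors have independent coordinates and the same means, then $f$ has the same expectation under both.

**Definition 2.2.** Let $C=(C_x)_{x\in I}$ with every $C_x\ge1$. A function $f\colon\{0,1\}^I\to\mathbb C$ is *$C$-smooth* if $|f(y\oplus e_x)|\le C_x|f(y)|$ for all $y$ and $x$.

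We use A. A. Markov's inequality [BE95]: a real polynomial $\Psi$ of degree at most $j$ satisfies
$$\max_{[0,\sigma]}|\Psi'|\le\frac{2j^2}{\sigma}\max_{[0,\sigma]}|\Psi|.$$

From Section 4 on, $k$ is sufficiently large, and
$$j:=2\lceil15\log_2k\rceil,\qquad\eta:=2k^{-29}.$$
Thus $j$ is even and $(1+2^{-j})^k\le1+\eta$.

## 3 Making any proof system private

**Theorem 3.1.** *Let $k\ge2$, $m\ge1$, and $\varepsilon,\varepsilon'\in(0,1]$. If a promise problem over $[k]$ has an $(n,m)$-proof system, then it has an $\varepsilon$-Merlin-private*
$$\big(O(n/\varepsilon'),\ O(nm\log k/\varepsilon)\big)\text{-proof system}$$
*with a single message of $m\lceil\log_2k\rceil$ bits. Moreover, Arthur's decision is $\varepsilon'$-DP with respect to his own sample.*

For $y\in[k]^m$ and $X\in[k]^n$, let $\gamma_y(X)$ be the probability that the original Arthur, with sample $X$, accepts the original honest Merlin with sample $y$. Let $K$ be a large absolute constant.

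> **Algorithm 1** Private proof by self-play
>
> 1. Merlin: Draw $t=\lceil Km\log k/\varepsilon\rceil$ batches $X_1,\dots,X_t\sim\mathbf p^{\otimes n}$.
> 2. Merlin: Send $y\in[k]^m$, chosen with probability proportional to $\exp\big(\frac\varepsilon2\sum_i\gamma_y(X_i)\big)$.
> 3. Arthur: Draw $t'=\lceil K/\varepsilon'\rceil$ batches $X'_1,\dots,X'_{t'}\sim\mathbf p^{\otimes n}$. Accept if $\sum_i\gamma_y(X_i')+\mathrm{Lap}(1/\varepsilon')\ge t'/2$.

*Proof.* Changing one sample changes each sum by at most $1$. Both privacy claims therefore follow from the exponential mechanism [MT07] and the Laplace mechanism [DMNS06].

Let $\Gamma(y)=\mathbb E_{X\sim\mathbf p^{\otimes n}}\gamma_y(X)$. For a no-instance, $\Gamma(y)\le1/3$ for every $y$, because running the honest code on $y$ is a possible cheating strategy.

For a yes-instance, averaging gives some $y$ with $\Gamma(y)\ge2/3$. By Hoeffding's inequality and a union bound, with probability $0.95$ all $k^m$ empirical averages are within $1/50$ of their means. With probability $1-e^{-3}$, the score $\sum_i\gamma_y(X_i)$ of the chosen $y$ is within $\frac2\varepsilon(m\ln k+3)\le t/50$ of the maximum. When both events hold, $\Gamma(y)\ge2/3-3/50>0.6$.

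By Chebyshev's inequality, Step 3 distinguishes $\Gamma(y)\ge0.6$ from $\Gamma(y)\le1/3$ with probability $0.95$. ∎

## 4 Cheating with negative probabilities

In this section we establish the theorem behind both lower bounds. In it, $H$ stands for Arthur's data, $Y$ for the honest Merlin's data, and $W$ for the cheater's signed inclusion probabilities.

**Theorem 4.1** (Transfer theorem)**.** *Let $|I|\le k$ and $B\ge1$. Let $(H_x,W_x)_{x\in I}$ be independent pairs, with $H_x$ discrete and $W_x$ real, and set $\theta_x(h)=\mathbb E[W_x\mid H_x=h]$. Suppose there are $\mu_x>0$ and $C_x\ge1$ such that, always,*
$$\theta_x(H_x)\ge\mu_x,\qquad|W_x|\le B\mu_x,\qquad\mu_xC_x\le\frac1{2^{15}B^4j^5}.\tag{2}$$
*Given $H$, draw $Y_x\sim\mathrm{Ber}(\theta_x(H_x))$ independently.*

*Fix an $r$-round Arthur with input $H$, and Merlin strategies $(M_y)_{y\in\{0,1\}^I}$. Write $\mathrm{tr}(h,M)$ for the transcript when Arthur has input $h$ and Merlin plays $M$. Suppose that for all $h,y,x$ and all events $E$,*
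$$\Pr[\mathrm{tr}(h,M_{y\oplus e_x})\in E]\le C_x\Pr[\mathrm{tr}(h,M_y)\in E]+\delta_x.\tag{3}$$
*Let $\bar\delta=\sum_x\delta_x$. Assume either that $\bar\delta=0$, or that $r\le k^{10}$ and $\bar\delta\le10^{-8}/r^2$. Then there are Merlin strategies $(M^*_w)_{w\in\mathbb R^I}$ such that*
$$\mathrm d_{\rm TV}\Big(\big(H,\mathrm{tr}(H,M^*_W)\big),\ \big(H,\mathrm{tr}(H,M_Y)\big)\Big)\le\frac1{100}.$$

Given his input and the transcript, the law of Arthur's coins does not depend on Merlin's strategy. So his acceptance probabilities in the two experiments also differ by at most $1/100$.

### 4.1 Extrapolating smooth functions

We begin with a single coordinate. Here $\|\cdot\|$ is the $\ell_j$ norm on a finite-dimensional complex space.

**Lemma 4.2.** *Let $L\ge1$ and $\|b\|\le L\|a\|$. Let $Y\sim\mathrm{Ber}(\theta)$, and let $W$ be a real random variable with $\mathbb EW=\theta$ and $W^2\le\theta/(2^{11}Lj^5)$ always. Then $\mathbb E\|a+Wb\|\le\mathbb E\|a+Yb\|$.*

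*Proof.* If $a=0$ then $b=0$, so we may assume $\|a\|=1$. Let $\beta$ be the derivative of $\|a+tb\|$ at $t=0$, so that $|\beta|\le L$. The function
$$D(t)=\|a+tb\|-1-\beta t$$
is convex and nonnegative, with $D(0)=0$. Since the means agree, it suffices to show $\mathbb ED(W)\le\theta D(1)$.

Put $b'=b-\beta a$, so $\|b'\|\le2L$, and let $\Psi(u)=\|a+ub'\|^j-1$. As $j$ is even, $\Psi$ is a convex real polynomial of degree at most $j$. It satisfies $\Psi(0)=\Psi'(0)=0$, and is therefore nonnegative.

Let $s=1/(4Lj)$. For $|t|\le s$ we have $1+\beta t\in[1/2,2]$. With $u(t)=t/(1+\beta t)$, we also have $a+tb=(1+\beta t)(a+u(t)b')$. Hence
$$D(t)=(1+\beta t)\Big[\big(1+\Psi(u(t))\big)^{1/j}-1\Big].\tag{4}$$

Let $\sigma=u(s)\in[s/2,2s]$. Then $1+\Psi(\sigma)\le(1+4Ls)^j\le e$. By convexity and (4),
$$sD(1)\ge D(s)\ge\frac{\ln(1+\Psi(\sigma))}{2j}\ge\frac{\Psi(\sigma)}{4j}.\tag{5}$$

On $[0,\sigma]$ we have $0\le\Psi\le\Psi(\sigma)$. Iterating Markov's inequality gives $|\Psi^{(i)}(0)|\le(2j^2/\sigma)^i\Psi(\sigma)$.

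Now suppose $|t|\le s/(8j^2)$, and set $\xi=2j^2|u(t)|/\sigma$. Then $\xi\le8j^2|t|/s\le1$. Taylor expansion gives
$$\Psi(u(t))\le\Psi(\sigma)\sum_{i\ge2}\frac{\xi^i}{i!}\le\xi^2\Psi(\sigma).$$
Combining this with (4) and (5),
$$D(t)\le\frac{2\Psi(u(t))}j\le8\xi^2sD(1)\le2^{11}Lj^5t^2D(1).\tag{6}$$

Finally, let $\omega=\sup|W|$. Since $\theta\le\omega$, the hypothesis gives $\omega\le1/(2^{11}Lj^5)\le s/(8j^2)$. So (6) applies to $t=W$, and yields $D(W)\le\theta D(1)$. ∎

**Lemma 4.3** (Extrapolation)**.** *Let $|I|\le k$, and let $f\colon\{0,1\}^I\to\mathbb C$ be $C$-smooth. Let $Y_x\sim\mathrm{Ber}(\theta_x)$ be independent. Let $W_x$ be independent real variables with $\mathbb EW_x=\theta_x$ and $W_x^2\le\theta_x/(2^{13}C_xj^5)$ always. Then*
$$\mathbb E|f(W)|\le(1+\eta)\,\mathbb E|f(Y)|.$$

*Proof.* Set $L_x=4C_x$ and $L_T=\prod_{x\in T}L_x$. Define
$$N(w)=\Big\|\big(\partial_Tf(w)/L_T\big)_{T\subseteq I}\Big\|.$$
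The entry $T=\emptyset$ shows that $N(w)\ge|f(w)|$.

Fix arbitrary real values for all coordinates but $x$. The vector inside the norm then has the form $a+w_xb$. If $x\in T$ then $b_T=0$. If $x\notin T$ then
$$b_T=\partial_{T\cup\{x\}}f/L_T=L_x\,a_{T\cup\{x\}}.$$
Thus $\|b\|\le L_x\|a\|$, whatever the other coordinates are. Take $W$ independent of $Y$, and apply Lemma 4.2 to each coordinate in turn. This gives $\mathbb EN(W)\le\mathbb EN(Y)$.

At a Boolean point $y$, the derivative $\partial_Tf(y)$ is a signed sum of the values $f(y\oplus\mathbf 1_{T'})$ over $T'\subseteq T$. By smoothness,
$$|\partial_Tf(y)|\le|f(y)|\prod_{x\in T}(1+C_x)\le2^{-|T|}L_T|f(y)|.$$
Hence $N(y)^j\le(1+2^{-j})^k|f(y)|^j$, and so $N(y)\le(1+\eta)|f(y)|$. ∎

**Corollary 4.4.** *Let $W,Y$ be as in Lemma 4.3, and let $g,g'$ be $C$-smooth and nonnegative on the cube. Then:*

1. $\mathbb E[g(W)^-]\le\frac\eta2\,\mathbb Eg(Y)$.
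2. *For every $\tau\ge\sqrt\eta$,*
$$\mathbb E|(g-g')(W)|\le3\tau\,\mathbb E(g+g')(Y)+\tau^{-1}\,\mathbb E|(g-g')(Y)|.$$

*Proof.* The first item follows from $2g^-=|g|-g$ and $\mathbb Eg(W)=\mathbb Eg(Y)$.

For the second, let $S=g+g'$, $D=g-g'$, and $R=|S+iD|$. Write $\bar S=\mathbb ES(Y)=\mathbb ES(W)$. Since $R^2=2(g^2+g'^2)$, the function $S+iD$ is $C$-smooth. On the cube, $R\le S+|D|\le2S$. Lemma 4.3 therefore gives
$$\mathbb E(R-S)(W)\le\mathbb E|D(Y)|+2\eta\bar S,\qquad\mathbb E(R+S)(W)\le4\bar S.$$
At every real point,
$$|D|=\sqrt{(R+S)(R-S)}\le\frac\tau2(R+S)+\frac1{2\tau}(R-S).$$
Taking expectations at $W$ and using $\eta/\tau\le\tau$ proves the claim. ∎

### 4.2 The cheating prover, and its analysis under pure privacy

Consider a transcript prefix $\pi=(a_1,b_1,\dots,a_t,b_t)$, said to be of *level* $t$. Let $f_\pi(y)$ be the probability that $M_y$ replies $b_1,\dots,b_t$ when fed $a_1,\dots,a_t$. Let $A_\pi(h)$ be the probability that Arthur, on input $h$, sends $a_1,\dots,a_t$ when fed $b_1,\dots,b_{t-1}$. The prefix $\pi$ then occurs with probability $A_\pi(h)f_\pi(y)$.

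The weight $A_{\pi ab}$ does not depend on $b$, and we write it $A_{\pi a}$. We have
$$A_\emptyset=f_\emptyset=1,\qquad\sum_aA_{\pi a}=A_\pi,\qquad\sum_bf_{\pi ab}=f_\pi\quad\text{for every }a.\tag{7}$$
These identities extend from the cube to all $w\in\mathbb R^I$.

The cheater uses a family of multilinear functions $g_\pi$, to be chosen below.

> **Algorithm 2** The strategy $M_w^*$
>
> After prefix $\pi$ and Arthur's message $a$, reply $b$ with probability proportional to $g_{\pi ab}(w)^+$. If all these numbers vanish, send a fixed reply.

Let $s_\pi(w)$ be the analogue of $f_\pi(y)$ for $M^*_w$.

Condition on $H=h$. The $W_x$ are then independent, as are the $Y_x$, and both have means $\theta_x(h_x)$. By (2), $W_x^2\le B^2\mu_x^2\le\theta_x(h_x)/(2^{13}\cdot4B^2C_x\,j^5)$. So, conditionally on $H$, Corollary 4.4 applies to all nonnegative $4B^2C$-smooth functions.

*Proof of Theorem 4.1 when $\bar\delta=0$.* Take $g_\pi=f_\pi$. We claim that $s_\pi(w)\le f_\pi(w)^+$ for all $\pi$. This holds at the root. If it holds at $\pi$, then (7) gives $s_\pi\le f_\pi^+\le\sum_bf_{\pi ab}^+$, and so $s_{\pi ab}\le f_{\pi ab}^+$.

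Summing over complete transcripts, (7) gives $\sum_\pi A_\pi(h)f_\pi(w)=1=\sum_\pi A_\pi(h)s_\pi(w)$. Hence
$$\sum_\pi A_\pi|s_\pi-f_\pi|\le\sum_\pi A_\pi\big(f_\pi^+-s_\pi+f_\pi^-\big)=2\sum_\pi A_\pi f_\pi^-.$$
Whenever $A_\pi(h)>0$, hypothesis (3) says that $f_\pi$ is $C$-smooth. By Corollary 4.4(1), the right-hand side, evaluated at $(H,W)$, has expectation at most $\eta$.

Since $\mathbb E[f_\pi(W)\mid H]=\mathbb E[f_\pi(Y)\mid H]$, the two laws in the theorem are within $\eta$ in $\ell_1$ distance. ∎

### 4.3 Handling approximate privacy

When $\bar\delta>0$, the functions $f_\pi$ need not be smooth, so we first repair them.

**Lemma 4.5.** *Let $Y$ have a product law with full support on $\{0,1\}^I$. Let $F\ge0$ be a function on the cube, and let $K=(K_x)$ with $K_x\ge1$. Writing $F_{x,b}$ for the restriction of $F$ to $y_x=b$, define*
$$\mathrm{viol}_x(F)=\mathbb E\big[(F_{x,1}-K_xF_{x,0})^++(F_{x,0}-K_xF_{x,1})^+\big].$$
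*Then there is a $K$-smooth $G\ge0$ with $\mathbb E|G(Y)-F(Y)|\le2\sum_x\mathrm{viol}_x(F)$.*

*Proof.* Fix $x$. View a pair $u=(u_0,u_1)\ge0$ as a function of $Y_x$, with mean $\bar u$. Define $\mathcal Ru$ as follows. If one entry exceeds $K_x$ times the other, lower it and raise the other, preserving the mean, until their ratio is $K_x$. Otherwise leave $u$ unchanged.

Each entry $(\mathcal Ru)_b$ is the median of $u_b$ and two fixed positive multiples of $\bar u$. So $\mathcal R$ is monotone, positively homogeneous, and mean-preserving. As in [CT80], it follows that
$$\mathbb E(\mathcal Ru-\mathcal Ru')^+\le\mathbb E\big[\mathcal R\max(u,u')-\mathcal Ru'\big]=\mathbb E(u-u')^+.\tag{8}$$

Apply $\mathcal R$ to $F$ on every edge in direction $x$. This makes $\mathrm{viol}_x$ zero. It moves $F$ by at most $2\,\mathrm{viol}_x(F)$ in $L_1$, because the larger entry drops by at most its violation and the mean is preserved.

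For $x'\ne x$, apply (8) with $u=F_{x',b}$ and $u'=K_{x'}F_{x',1-b}$, for both values of $b$. By homogeneity, this shows that $\mathrm{viol}_{x'}$ does not increase. Treating every direction in turn gives $G$. ∎

*Proof of Theorem 4.1 when $\bar\delta>0$.* **Choosing $g$.** By (2), $\mu_x\le\theta_x(h)\le B\mu_x\le1/2$. Bayes' rule then gives
$$\frac{\Pr[H_x=h\mid Y_x=1]}{\Pr[H_x=h\mid Y_x=0]}\in\Big[\frac1{2B},\,2B\Big].$$
So the function $\alpha_\pi(y):=\mathbb E[A_\pi(H)\mid Y=y]$ changes by a factor of at most $2B$ along each edge. In particular, it is either identically zero or everywhere positive.

Let $F_\pi=\alpha_\pi f_\pi$ on the cube, and let $K_x=2BC_x$. For $y'=y\oplus e_x$, summing over the prefixes of any one level,
$$\sum_\pi\big(F_\pi(y')-K_xF_\pi(y)\big)^+\le\sum_\pi\alpha_\pi(y')\big(f_\pi(y')-C_xf_\pi(y)\big)^+\le\delta_x.$$
The last step is (3), averaged over $h$. Hence $\sum_\pi\mathrm{viol}_x(F_\pi)\le2\delta_x$.

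Let $G_\pi$ be given by Lemma 4.5. Define $g_\pi=G_\pi/\alpha_\pi$ on the cube, or $g_\pi=0$ if $\alpha_\pi\equiv0$. Then $g_\emptyset=1$, and every $g_\pi$ is nonnegative and $4B^2C$-smooth. On each level,
$$\sum_\pi\mathbb E\big[A_\pi(H)\,|g_\pi(Y)-f_\pi(Y)|\big]\le4\bar\delta.\tag{9}$$

**The error per round.** Define
$$\mathrm{err}_t=\sum_{\pi\text{ of level }t}\mathbb E\big[A_\pi(H)\,|s_\pi(W)-g_\pi(W)|\big],$$
so that $\mathrm{err}_0=0$. Algorithm 2 ensures $\sum_b|s_{\pi ab}-g^+_{\pi ab}|=|s_\pi-\sum_bg^+_{\pi ab}|$. Therefore
$$\sum_b|s_{\pi ab}-g_{\pi ab}|\le|s_\pi-g_\pi|+\Big|g_\pi-\sum_bg_{\pi ab}\Big|+2\sum_bg_{\pi ab}^-.$$
Evaluate this at $W$, multiply by $A_{\pi a}(H)$, sum over $\pi$ of level $t$ and over $a$, and take expectations. Set $\tau=\sqrt{\bar\delta+\eta}$. The three terms on the right contribute as follows.

- The first contributes $\mathrm{err}_t$.
- For the second, apply Corollary 4.4(2) to the smooth functions $g_\pi$ and $\sum_bg_{\pi ab}$. At $Y$, by (7) and (9), their sum has total weight at most $2(1+4\bar\delta)\le4$, and their absolute difference has total weight at most $8\bar\delta$. The contribution is at most $12\tau+8\bar\delta/\tau\le20\tau$.
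- By Corollary 4.4(1) and (9), the third contributes at most $\eta(1+4\bar\delta)\le2\tau$.

Thus $\mathrm{err}_r\le22r\tau$. Now use $\mathbb E[g_\pi(W)\mid H]=\mathbb E[g_\pi(Y)\mid H]$ and (9) once more. The two laws in the theorem are within $22r\tau+4\bar\delta$ in $\ell_1$ distance. This is less than $1/100$, since $\bar\delta$ and $\eta$ are both at most $10^{-8}/r^2$. ∎

## 5 Lower bounds for private provers

In this section we establish two theorems. The first concerns a problem over $[k]\times\{0,1,2\}$, where we call $x\in[k]$ a *block* and the second coordinate a *label*. Let $\rho=2^{-33}j^{-5}=\Theta(1/\log^5k)$. For $V\subseteq[k]$, define
$$\mathbf p_V(x,\cdot)=\frac1k\cdot\begin{cases}(\tfrac14,\tfrac12,\tfrac14)&x\in V,\\[2pt](0,\tfrac14,\tfrac34)&x\notin V.\end{cases}$$
The problem $\mathsf{Heavy}$ is given by
$$\mathcal P_{\rm yes}=\{\mathbf p_V:|V|\ge\rho k/2\},\qquad\mathcal P_{\rm no}=\Big\{\mathbf q:\ \mathbf q(x,1)\le\frac3{8k}\text{ for all }x\Big\}.$$
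In a yes-instance, seeing $(x,0)$ tells Merlin that $(x,1)$ is heavier than any no-instance permits.

**Theorem 5.1.** *There is a constant $K$ such that, for all large $k$:*

1. *For $K\log^5k\le n\le k$, the problem $\mathsf{Heavy}$ has a non-interactive $(n,O(k\log^5k/n))$-proof system.*
2. *For parameters admissible in the sense of (1), it has no $(\varepsilon,\delta)$-Merlin-private $(n,m)$-proof system with $n\le\sqrt k/10$ and $m\le k/\varepsilon$.*

For the second theorem, a *profile* is a nonnegative random variable $P$ with mean $1$ that takes finitely many values. It defines a random distribution $\mathbf p_P(x)=P_x/\sum_{x'}P_{x'}$, where $P_1,\dots,P_k$ are independent copies of $P$. (If they all vanish, let $\mathbf p_P$ be uniform.) A promise problem *separates* $P$ from $Q$ if each of the events $\mathbf p_P\in\mathcal P_{\rm yes}$ and $\mathbf p_Q\in\mathcal P_{\rm no}$ has probability at least $0.99$.

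**Theorem 5.2.** *Fix $\ell\ge1$ and profiles $P,Q$ such that $\mathbb EP^i=\mathbb EQ^i$ for all $i\le\ell$, and $Q$ takes at least $\ell+1$ values. There is $c>0$ such that the following holds for all large $k$ and all admissible parameters. No problem separating $P$ from $Q$ has an $(\varepsilon,\delta)$-Merlin-private $(n,m)$-proof system with*
$$n\le ck^{\ell/(\ell+1)}\qquad\text{and}\qquad m\le ck/\log^5k.$$

**Corollary 5.3.** *For each fixed $\ell\ge1$ there is a label-invariant promise problem to which Theorem 5.2 applies, and which has a non-interactive, non-private $(n,O(k/n^{1/\ell}))$-proof system whenever $\log k\le n\le k$. For $\ell=1$, one can take the yes-instances to be uniform on at most $k/2$ elements, and the no-instances uniform on at least $2k/3$ elements.*

The non-private protocols, namely Theorem 5.1(1) and Corollary 5.3, are proved in Appendix A.

### 5.1 Optimality of the compiler

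*Proof of Theorem 5.1(2).* Suppose such a system exists.

**Merlin's strategies.** Let $M_V$ be the honest Merlin run on $m$ samples from $\mathbf p_V$. Suppose $V$ and $V'$ differ in one element, so that $\mathrm d_{\rm TV}(\mathbf p_V,\mathbf p_{V'})=1/(2k)$. Fix Arthur's sample and an event $E$, and switch Merlin's samples from $\mathbf p_V$ to $\mathbf p_{V'}$ one at a time.

As a function of the sample being switched, the probability of $E$ satisfies $\max\le e^\varepsilon\min+\delta$. Hence $\max-\min\le2\varepsilon\min+\delta$. One switch therefore takes the probability from $z$ to at most $(1+\varepsilon/k)z+\delta/(2k)$. After $m\le k/\varepsilon$ switches,
$$\Pr_{M_{V'}}[E]\le e\cdot\Pr_{M_V}[E]+2\delta/\varepsilon.\tag{10}$$

**Arthur's input.** All instances below give mass $1/k$ to each block. We hand Arthur one independent label $H_x$ from every block. He chooses $n$ distinct blocks at random, and runs the original verifier on the corresponding pairs $(x,H_x)$. These are within $n^2/(2k)\le1/200$ of i.i.d. samples in total variation. By averaging, (10) holds for each value of $H$.

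**The yes experiment.** Put each $x$ in $V$ independently with probability $\rho$, and let Merlin play $M_V$. Arthur accepts with probability at least $2/3-1/200-o(1)$.

The labels are i.i.d. with law $\big(\frac\rho4,\frac{1+\rho}4,\frac{3-2\rho}4\big)$. Given $H$, the events $x\in V$ are independent. For $H_x=0,1,2$ respectively, their probabilities are
$$1,\qquad\frac{2\rho}{1+\rho},\qquad\frac\rho{3-2\rho}.\tag{11}$$

**The no experiment.** Let $\bar z=\frac{1+\rho}{4-\rho}\in[0.25,0.26]$. Put each $x$ in a set $U$ independently with probability $\rho/4$. For $x\notin U$, let $Z_x=\bar z\pm\frac1{10}$ with independent uniform signs. Define
$$\mathbf q(x,\cdot)=\frac1k\cdot\begin{cases}(1,0,0)&x\in U,\\(0,Z_x,1-Z_x)&x\notin U.\end{cases}$$
This is always a no-instance, as $Z_x\le0.36<3/8$. The vector $H$ has the same law as in the yes experiment, and $U=\{x:H_x=0\}$.

Condition on $U$, which the cheater knows, and let $I=[k]\setminus U$. With $\kappa=\rho/(4-\rho)$, define for $x\in I$
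$$W_x=\kappa\big(3+100(2-3\bar z)(Z_x-\bar z)\big).$$
Then $|W_x|\le16\kappa$, $\mathbb E[W_xZ_x]=2\kappa$, and $\mathbb E[W_x(1-Z_x)]=\kappa$. Consequently
$$\theta_x(1)=\frac{2\kappa}{\bar z}=\frac{2\rho}{1+\rho},\qquad\theta_x(2)=\frac\kappa{1-\bar z}=\frac\rho{3-2\rho},$$
exactly as in (11).

**Conclusion.** Apply Theorem 4.1 to the strategies $y\mapsto M_{U\cup\{x:\,y_x=1\}}$, with $\mu_x=\kappa$, $B=16$, $C_x=e$, and $\delta_x=2\delta/\varepsilon$. Condition (2) holds because $e\kappa\le\rho\le2^{-31}j^{-5}$. Condition (3) is (10), and admissibility gives the required bound on $\bar\delta$.

By (11), the experiment with $M_Y$, averaged over $U$, is exactly the yes experiment. The strategy $M_W^*$ depends only on $\mathbf q$. It is accepted with probability at least $2/3-1/200-1/100-o(1)$, whereas soundness allows at most $1/3+1/200$. This is a contradiction. ∎

**Remark 5.4.** Merlin's sample size was used only to derive (10). So a Merlin who knows $\mathbf p$ exactly is also unable to prove $\mathsf{Heavy}$ to an Arthur with $n\le\sqrt k/10$, if he must be $1$-DP with respect to yes-instances at distance $1/(2k)$.

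### 5.2 Moment matching defeats private provers

*Proof of Theorem 5.2.* Suppose such a system exists. It is in particular $(1,\delta)$-private. By ignoring extra samples, we may assume $n=\lfloor ck^{\ell/(\ell+1)}\rfloor$ and $m=\lfloor ck/\log^5k\rfloor$. Set $\lambda=2n/k$ and $\nu=2m/k$. Let $\Lambda\ge1$ bound $P$ and $Q$, and take $k$ large enough that $4e\Lambda(\lambda+\nu)\le1$. Implied constants depend only on $P,Q,\ell$.

**Poissonization.** In the yes experiment, give Arthur counts $H_x\sim\mathrm{Poi}(\lambda P_x)$ and Merlin counts $N_x\sim\mathrm{Poi}(\nu P_x)$, all independent given $(P_x)_x$. Each party pads his multiset with a fixed element if it is too small. He then runs the original protocol on a uniformly random ordered subsample of the required size.

With probability $1-o(1)$ no padding is needed, and in that case the subsamples are i.i.d. from $\mathbf p_P$. So Arthur accepts with probability at least $2/3-0.01-o(1)$. In the no experiment, $H_x\sim\mathrm{Poi}(\lambda Q_x)$. There, any Merlin strategy depending on $(Q_x)_x$ is accepted with probability at most $1/3+0.01+o(1)$.

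Adding one element to Merlin's multiset changes his subsample in at most one position, under a suitable coupling. If padding was used, the new element replaces a padding element. Otherwise, draw a subsample of the larger multiset, and replace the new element, if it was chosen, by a random unused one. So the transcript is $(1,\delta)$-DP under unit changes to the counts.

**From counts to bits.** Independently of everything so far, draw i.i.d. variables $J_x$ with $\Pr[J_x=i]=3\cdot4^{-i}$ for $i\ge1$. Given $P_x$ and $J_x=i$, draw
$$Y_x\sim\mathrm{Ber}\Big(e^{-\nu P_x}\frac{(4\nu P_x)^i}{3\cdot i!}\Big).$$
Then $J_xY_x\sim\mathrm{Poi}(\nu P_x)$, so we may take $N_x=J_xY_x$.

For fixed $J$, let $M_y$ be Merlin's strategy on the counts $(J_xy_x)_x$. By group privacy, (3) holds with $C_x=e^{J_x}$ and $\delta_x=e^{J_x}\delta$. Since $\mathbb Ee^{J_x}<7$, we have $\bar\delta\le700k\delta$ with probability at least $0.99$. Call such $J$ *good*. By admissibility, a good $J$ meets the condition on $\bar\delta$ in Theorem 4.1.

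Given $H$ and $J$, the bits $Y_x$ are independent. When $J_x=i$ and $H_x=h$, the mean of $Y_x$ is
$$\vartheta_i(h)=\frac{(4\nu)^i}{3\cdot i!}\cdot\frac{\mathbb E[e^{-(\lambda+\nu)P}P^{h+i}]}{\mathbb E[e^{-\lambda P}P^h]}.$$
Let $0\le h\le\ell$. The integer moments of $P$ are nondecreasing, because $\mathbb EP=1$. So the denominator of the second fraction lies in $[e^{-1},\Lambda^\ell]$, and its numerator lies in $[e^{-1}\mathbb EP^i,\ \Lambda^\ell\,\mathbb EP^i]$. Setting
$$\mu^{(i)}=\frac{(4\nu)^i\,\mathbb EP^i}{3\cdot i!\cdot e\Lambda^\ell},$$
we obtain
$$\mu^{(i)}\le\vartheta_i(h)\le e^2\Lambda^{2\ell}\mu^{(i)},\qquad e^i\mu^{(i)}\le(4e\Lambda\nu)^i\le4e\Lambda\nu.\tag{12}$$

**The signed probabilities.** Let $w_i$ be the polynomial of degree at most $\ell$ that solves
$$\mathbb E\big[w_i(Q)e^{-\lambda Q}Q^h\big]=\vartheta_i(h)\,\mathbb E\big[e^{-\lambda Q}Q^h\big],\qquad h=0,\dots,\ell.\tag{13}$$
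The matrix of this linear system is the Gram matrix of $1,Q,\dots,Q^\ell$ with weight $e^{-\lambda Q}\ge1/e$. As $Q$ takes at least $\ell+1$ values, its least eigenvalue is bounded below by a positive constant. So $w_i$ exists. By (12), $|w_i(Q)|\le B\mu^{(i)}$ for some $B\ge1$ that depends only on $P,Q,\ell$.

In the no experiment, the cheater draws $J$ himself and sets $W_x=w_{J_x}(Q_x)$. For fixed $J$, equation (13) says that $\mathbb E[W_x\mid H_x=h]=\vartheta_{J_x}(h)$ for all $h\le\ell$.

Condition on the event $\mathcal E$ that $H_x\le\ell$ for all $x$. The pairs $(H_x,W_x)$ remain independent. For small enough $c$, (12) gives (2) with $\mu_x=\mu^{(J_x)}$. Theorem 4.1 thus provides strategies $M_w^*$ for every good $J$. For other $J$, the cheater plays arbitrarily.

**Conclusion.** In both experiments, $\Pr[H_x>\ell]=O(\lambda^{\ell+1})$. For $h\le\ell$, expand $e^{-\lambda t}(\lambda t)^h/h!$ in powers of $\lambda t$. Since the first $\ell$ moments match, the two values of $\Pr[H_x=h]$ differ by $O(\lambda^{\ell+1})$.

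Now $k\lambda^{\ell+1}\le(2c)^{\ell+1}$. So for small $c$, the event $\mathcal E$ has probability at least $0.99$ in the no experiment. Also, the law of $H$ given $\mathcal E$ is within $0.01$ of its law in the yes experiment. On $\mathcal E$, the conditional law of $Y$ given $(H,J)$ in Theorem 4.1 is the same as in the yes experiment.

Starting from the yes experiment, we therefore lose at most $0.01$ in each of four steps: changing the law of $H$, restricting to good $J$, applying Theorem 4.1, and removing the conditioning on $\mathcal E$. The cheater is accepted with probability at least $2/3-0.05-o(1)$. This contradicts the bound $1/3+0.01+o(1)$. ∎

## References

[ADR18] M. Aliakbarpour, I. Diakonikolas, and R. Rubinfeld. "Differentially Private Identity and Equivalence Testing of Discrete Distributions". In: *ICML*. 2018.

[BE95] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

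[BLR13] A. Blum, K. Ligett, and A. Roth. "A Learning Theory Approach to Noninteractive Database Privacy". In: *J. ACM* 60.2 (2013).

[CG18] A. Chiesa and T. Gur. "Proofs of Proximity for Distribution Testing". In: *ITCS*. 2018.

[CGPS26] C. Canonne, A. Gentle, S. Polgar, and A. V. Singh. *A Study of Private Proofs of Proximity for Distribution Properties*. November 2026.

[CPSTY25] C. Canonne, S. Polgar, A. V. Singh, S. A. Thyagarajan, and J. Q. Yang. *Verification of Statistical Properties: Redefining the Possible*. ECCC TR25-199; arXiv:2611.26951.

[CT80] M. G. Crandall and L. Tartar. "Some Relations Between Nonexpansive and Order Preserving Mappings". In: *Proc. AMS* 78.3 (1980).

[DDTZ26] E. Du, C. Dwork, P. Tankala, and L. Zhang. *Differentially Private Verification of Distribution Properties*. arXiv:2604.10819.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. "Calibrating Noise to Sensitivity in Private Data Analysis". In: *TCC*. 2006.

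[GGLRS00] O. Goldreich, S. Goldwasser, E. Lehman, D. Ron, and A. Samorodnitsky. "Testing Monotonicity". In: *Combinatorica* 20.3 (2000).

[GHR25] O. Goldreich, T. Herman, and G. N. Rothblum. *Interactive Proof Systems for FARNESS*. Manuscript, December 2025.

[GR25] O. Goldreich and G. N. Rothblum. *On Doubly-Sublinear Interactive Proofs for Distributions*. Manuscript, December 2025.

[HR23] T. Herman and G. N. Rothblum. "Doubly-Efficient Interactive Proofs for Distribution Properties". In: *FOCS*. 2023.

[HR25] T. Herman and G. N. Rothblum. *Proving Natural Distribution Properties is Harder than Testing Them*. ECCC TR25-152.

[JR13] M. Jha and S. Raskhodnikova. "Testing and Reconstruction of Lipschitz Functions with Applications to Data Privacy". In: *SIAM J. Comput.* 42.2 (2013).

[KLNRS11] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. "What Can We Learn Privately?" In: *SIAM J. Comput.* 40.3 (2011).

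[MOO10] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. "Noise Stability of Functions with Low Influences: Invariance and Optimality". In: *Ann. Math.* 171.1 (2010).

[MT07] F. McSherry and K. Talwar. "Mechanism Design via Differential Privacy". In: *FOCS*. 2007.

[RRSS09] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. "Strong Lower Bounds for Approximating Distribution Support Size and the Distinct Elements Problem". In: *SIAM J. Comput.* 39.3 (2009).

[Val11] P. Valiant. "Testing Symmetric Properties of Distributions". In: *SIAM J. Comput.* 40.6 (2011).

## A The non-private baselines

In each protocol, Merlin names a set that is heavier than any no-instance allows. Arthur checks it using the following consequence of Chebyshev's inequality.

**Fact A.1.** *For constants $0<\alpha<\beta$ there is a constant $K_0$ with the following property. Given a set $T$ and a number $t\ge K_0k/n$, counting how many of $n$ samples fall in $T$ distinguishes $\mathbf p(T)\ge\beta t/k$ from $\mathbf p(T)\le\alpha t/k$ with probability $0.99$.*

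*Proof of Theorem 5.1(1).* Let $t=\lceil K_0k/n\rceil$, which is at most $\rho k/4$ when $K$ is large. Merlin collects $t$ distinct blocks seen with label $0$. On a yes-instance, until he has done so, each sample gives a new such block with probability at least $\rho/16$. So $O(t/\rho)$ samples suffice with probability $0.9$.

He sends the set $T_0$ of these blocks. Arthur checks that $|T_0|=t$ and applies Fact A.1 to $T_0\times\{1\}$. This set has mass $t/(2k)$ in the honest case, and at most $3t/(8k)$ under any no-instance. ∎

*Proof of Corollary 5.3.* **Flat distributions.** Let $P\in\{0,5/2\}$ and $Q\in\{0,4/3\}$ have mean $1$. Their distributions are uniform on about $0.4k$ and $0.75k$ elements respectively. So the problem separates them, and Theorem 5.2 applies with $\ell=1$.

For the protocol, let $t=\lceil K_0k/n\rceil\le k/4$. Merlin takes $40t$ samples and sends the set $T$ of the first $t$ distinct values, or all of them if there are fewer. Let $s\le k/2$ be the support size. Until he has seen $\min(t,s/2)$ distinct values, each sample is new with probability at least $1/2$. So with probability $0.95$,
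$$\mathbf p(T)\ge\min(t/s,\,1/2)\ge2t/k.$$
Under a no-instance, any set of size at most $t$ has mass at most $3t/(2k)$. Arthur checks that $|T|\le t$ and applies Fact A.1.

**General $\ell$.** Let $Q$ be uniform on the points $z_i=2i/\ell$ for $0\le i\le\ell$, and let $\mathcal L_i$ be the Lagrange basis polynomials for these points. For a large constant $\Lambda$, define $P$ by
$$\Pr[P=\Lambda]=\Lambda^{-\ell-1/2},\qquad\Pr[P=z_i]=\frac1{\ell+1}-\Lambda^{-\ell-1/2}\mathcal L_i(\Lambda).$$
This is a probability law, since $\sum_i\mathcal L_i=1$ and $\mathcal L_i(\Lambda)=O(\Lambda^\ell)$. By Lagrange interpolation, its first $\ell$ moments are those of $Q$. Moreover, $\mathbb EP^{\ell+1}\ge\sqrt\Lambda\ge5\cdot2^\ell\ge5\,\mathbb EP^\ell$.

By the law of large numbers, $P$ is separated from $Q$ by the problem
$$\mathcal P_{\rm yes}=\Big\{\mathbf p:\|\mathbf p\|_\infty\le\frac{2\Lambda}k,\ \ k\|\mathbf p\|_{\ell+1}^{\ell+1}\ge4\|\mathbf p\|_\ell^\ell\Big\},\qquad\mathcal P_{\rm no}=\Big\{\mathbf q:\|\mathbf q\|_\infty\le\frac3k\Big\}.$$

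For the protocol, let $m=K_1k/n^{1/\ell}=o(k)$, where $K_1$ is a large constant. Merlin takes $\mathrm{Poi}(m)$ samples, giving up if this exceeds $100m$. He sends the set $T$ of elements seen exactly $\ell$ times. On a yes-instance, ignoring the cutoff and using $\|\mathbf p\|_\ell^\ell\ge k^{1-\ell}$,
$$\mathbb E|T|=(1-o(1))\frac{m^\ell\|\mathbf p\|_\ell^\ell}{\ell!}\ge(1-o(1))\frac{K_1^\ell}{\ell!}\cdot\frac kn,\qquad\mathbb E[k\,\mathbf p(T)]\ge(4-o(1))\,\mathbb E|T|.$$
Both $|T|$ and $k\,\mathbf p(T)$ are sums of independent terms in $[0,2\Lambda]$. By Chebyshev's inequality, with probability $0.9$ we have $|T|\ge K_0k/n$ and $\mathbf p(T)\ge3.5|T|/k$. The cutoff is reached with probability at most $0.01$.

Under a no-instance, every set $T$ has mass at most $3|T|/k$. Arthur checks that $|T|\ge K_0k/n$ and applies Fact A.1 with $t=|T|$. ∎
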